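\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}{\hfill$\blacksquare$\vspace{1ex}}

\title{\LARGE\bf A Two-Point Maximum Principle for Pull-Based Event-Triggered Consensus on Digraphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi, Lu and Chen proved that single integrators on a fixed weighted digraph with a spanning tree reach consensus exponentially, without Zeno behaviour, under pull-based event-triggered feedback with threshold $e^{-\beta t}$. This paper gives a short proof, valid for every $\beta>0$. Each difference $x_i-x_j$ is divided by an explicit number depending on the depths of the two agents in the tree. The largest quotient satisfies a scalar linear differential inequality, because a Laplacian is nonnegative at a maximum. The proof uses no eigenvalues, no matrix exponentials and no decomposition of the graph. Its rate of convergence is explicit but conservative. The self-triggered version, with delay-free messages, follows at once.
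\end{abstract}

\section{Introduction}
In the standard consensus protocol $\dot x=-Lx$, where $L$ is the Laplacian of a weighted digraph, all initial states lead to agreement exactly when the graph has a spanning tree \cite{RB}. Event-triggered control replaces this continuous feedback by one that is refreshed only when an error reaches a threshold. For undirected graphs, such schemes were studied in \cite{DFJ}, with exponentially decaying thresholds in \cite{SDJ}, and with the error measured on the combined state of the neighbours in \cite{FFWS}.

For directed graphs, Yi, Lu and Chen \cite{YLC} considered the \emph{pull-based} system
\begin{equation}\label{sys}
\dot x_i(t)=u_i(t)=q_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}),
\end{equation}
where $q(t)=-Lx(t)$ and $0=t^i_1<t^i_2<\cdots$ are the trigger times of agent $v_i$. These are chosen by the rule
\begin{align}
t^i_{k+1}=\sup\big\{\tau\ge t^i_k:\ &|q_i(t^i_k)-q_i(t)|\le e^{-\beta t}\nonumber\\
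&\text{for all }t\in[t^i_k,\tau]\big\}.\label{rule}
\end{align}
Their main result \cite[Theorem 5]{YLC} is that, if the graph has a spanning tree, consensus is reached exponentially and the trigger times do not accumulate. Their Theorem 4 is its self-triggered form.

We know of three ways to prove a result of this kind. In \cite{YLC}, quadratic Lyapunov functions are built from Perron vectors, one for each strongly connected component, and are combined by induction over the components. A shorter way is to view \eqref{sys} as a perturbation of $\dot x=-Lx$, as is done for broadcast rules in \cite{SDJ} and, on digraphs, in \cite{GCWC}. It needs the theorem locating the spectrum of $L$, a change of basis removing the zero eigenvalue, a bound on the remaining matrix exponential, and variation of constants. The third way uses the diameter $\max_ix_i-\min_ix_i$; see \cite{Mor} and, for disturbances and event-triggering, \cite{SJ}. The diameter need not decrease at a given instant. One therefore shows that the root influences every agent within a time window, either level by level or through a positive column of $e^{-L}$ and an ergodicity coefficient \cite{Sen}, and then iterates over the windows.

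In this paper, the diameter is modified so that no waiting is needed. We use
\begin{equation}\label{V}
V(x)=\max_{i\ne j}\frac{x_i-x_j}{2-h_ih_j},
\end{equation}
where $h_i$ decreases geometrically with the depth of $v_i$ in the tree. Compared with the three arguments above, (i) the graph enters through a single inequality about an agent and its parent; (ii) irreducible and reducible graphs are treated together, without induction or iteration; (iii) nothing is quoted beyond one-variable calculus. The price is a rate that may be far smaller than the spectral one.

The ideas behind \eqref{V} have a history. Designing a distance in which a Markov chain contracts is standard in the coupling method \cite{Chen,EM}, and Hairer and Mattingly \cite{HM} prove Harris' theorem with a weighted seminorm of this type. Weights of the form ``a constant minus a geometric term'' appear in Tseng's contraction estimate for Markov decision problems \cite{Tse}. Maximum principles at a pair of points are familiar in parabolic equations; see, e.g., \cite{AC}. Our contribution is the product weight in \eqref{V} and the short proof that it gives.

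Section \ref{sec2} fixes notation and proves two lemmas. Section \ref{sec3} proves the main theorem, and Section \ref{sec4} its self-triggered form. Section \ref{sec5} works out an example, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
\noindent{\bf Notation}: The digraph $\mathcal G$ has agents $v_1,\dots,v_m$, $m\ge2$, and constant weights $a_{ip}\ge0$ with $a_{ii}=0$. If $a_{ip}>0$, there is a link from $v_p$ to $v_i$, and $v_p$ is an in-neighbour of $v_i$. For $y\in\mathbb R^m$, write $\|y\|=\max_i|y_i|$ and
\[
(Ly)_i=\sum_pa_{ip}(y_i-y_p).
\]
Let $\Delta=\max_i\sum_pa_{ip}$. Directly from the definition,
\begin{gather}
(Ly)_i\ge0\quad\text{if }y_i=\max_py_p,\label{mp}\\
\|Ly\|\le\Delta\max_{p,l}(y_p-y_l)\le2\Delta\|y\|.\label{bd}
\end{gather}

\begin{definition}
A \emph{spanning tree} of $\mathcal G$ consists of a root $v_r$ and, for every other agent, an in-neighbour called its parent, such that passing repeatedly to the parent leads from any $v_i$ to $v_r$. The number $d_i$ of steps needed is the \emph{depth} of $v_i$.
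\end{definition}

\begin{lemma}\label{lem1}
If $\mathcal G$ has a spanning tree, there are $h\in(0,1]^m$ and $\lambda>0$ such that
\begin{equation}\label{h}
h_j(Lh)_i+h_i(Lh)_j\le-2\lambda\qquad\text{for all }i\ne j.
\end{equation}
If $a$ is the least weight of a link of the tree and $d=\max_id_i$, one may take
\[
\theta=\frac a{3\Delta},\qquad h_i=\theta^{d_i},\qquad\lambda=\frac{\Delta}2\,\theta^{2d}.
\]
\end{lemma}
\begin{pf}
For every $i$,
\[
(Lh)_i\le\Delta h_i-\sum_pa_{ip}h_p\le\Delta h_i.
\]
If $i\ne r$, the parent of $v_i$ contributes at least $ah_i/\theta=3\Delta h_i$ to the sum, so $(Lh)_i\le-2\Delta h_i$. Of two distinct agents, at least one is not the root. Hence the left side of \eqref{h} is at most $-\Delta h_ih_j\le-2\lambda$.
\end{pf}

From now on, $h\in(0,1]^m$ and $\lambda>0$ are any vector and number satisfying \eqref{h}, and $V$ is given by \eqref{V}. The denominators in \eqref{V} lie in $[1,2]$. Exchanging $i$ and $j$ shows that $V\ge0$. Thus
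\begin{equation}\label{pair}
x_p-x_l+Vh_ph_l\le2V
\end{equation}
for all $p,l$, including $p=l$. In particular, $|x_p-x_l|\le2V$.

\begin{lemma}\label{lem2}
Let $x\in\mathbb R^m$ and $q=-Lx$. If the pair $(i,j)$ attains the maximum in \eqref{V}, then $q_i-q_j\le-2\lambda V$.
\end{lemma}
\begin{pf}
Equality holds in \eqref{pair} at $(p,l)=(i,j)$. Fixing $l=j$, we see that the vector $x+Vh_jh$ has a largest entry at $i$. Fixing $p=i$, we see that $-x+Vh_ih$ has a largest entry at $j$. By \eqref{mp},
\[
q_i\le Vh_j(Lh)_i,\qquad-q_j\le Vh_i(Lh)_j.
\]
Add these inequalities and use \eqref{h}.
\end{pf}

\section{Pull-based event-triggered principles}\label{sec3}
Let $f=u-q$ be the measurement error, so that $\dot x=q+f$.

The trajectory is constructed from one event to the next. While the controls are held, $x$ is affine in $t$. At an instant when some inequality in \eqref{rule} is about to fail, the agents concerned are updated one at a time until none is left. An updated agent has $f_i=0$, so this takes at most $m$ updates, after which all the inequalities persist for a positive time. We obtain a continuous trajectory on a maximal interval $[0,T)$, with finitely many triggers in each compact subinterval. If $T<\infty$, infinitely many triggers accumulate at $T$; this is \emph{Zeno behaviour}. We use only the following consequences of \eqref{rule}, so other conventions for ties or tangential contacts are covered as well:
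\begin{itemize}
\item[(A)] $\|f(t)\|\le e^{-\beta t}$ on $[0,T)$;
\item[(B)] $|q_i(t^i_{k+1})-q_i(t^i_k)|=e^{-\beta t^i_{k+1}}$ whenever $t^i_{k+1}<T$.
\end{itemize}

Take $V(t)=V(x(t))$ as a Lyapunov function. It is continuous. Each compact subinterval of $[0,T)$ splits into finitely many intervals on which $x$ is affine and one fixed pair $(i,j)$ attains the maximum in \eqref{V}. Inside such an interval, Lemma \ref{lem2} gives
\begin{equation}\label{dV}
\dot V=\frac{(q_i-q_j)+(f_i-f_j)}{2-h_ih_j}\le-\lambda V+2\|f\|.
\end{equation}
This leads to the main theorem.

\begin{theorem}\label{thm1}
Suppose that $\mathcal G$ has a spanning tree, and let $\beta>0$. For every initial state, system \eqref{sys} with rule \eqref{rule} has no Zeno behaviour and reaches consensus exponentially. More precisely, there is $x^*\in\mathbb R$ such that, whenever $0<\gamma\le\beta$ and $\gamma<\lambda$,
\[
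|u_i(t)|\le Be^{-\gamma t},\qquad|x_i(t)-x^*|\le\frac B\gamma e^{-\gamma t}
\]
for all $i$ and all $t\ge0$, where
\[
B=2\Delta C+1,\qquad C=V(0)+\frac2{\lambda-\gamma}.
\]
\end{theorem}
\begin{pf}
By (A) and \eqref{dV}, $\frac d{dt}(e^{\lambda t}V)\le2e^{(\lambda-\gamma)t}$. Integration gives $V(t)\le Ce^{-\gamma t}$ on $[0,T)$. By \eqref{bd} and \eqref{pair},
\begin{equation}\label{u}
\|u\|\le\|Lx\|+\|f\|\le2\Delta V+e^{-\gamma t}\le Be^{-\gamma t}.
\end{equation}

Since $\dot q=-Lu$, we have $\|\dot q\|\le2\Delta Be^{-\gamma t}$. If $s$ and $s+\tau$ are consecutive trigger times of one agent, (B) therefore yields
\begin{equation}\label{dwell}
e^{-\beta(s+\tau)}\le2\Delta B\,\tau\,e^{-\gamma s}.
\end{equation}
If $T$ were finite, every such $\tau$ would be at least $e^{-\beta T}/(2\Delta B)$, and there would be only finitely many triggers. Hence $T=\infty$.

By \eqref{u}, each $x_i(t)$ has a limit and lies within $(B/\gamma)e^{-\gamma t}$ of it. The limits coincide because $V(t)\to0$.
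\end{pf}

This completes the proof of \cite[Theorem 5]{YLC}. The same inequalities give two further statements.

\begin{corollary}\label{cor1}
In Theorem \ref{thm1}, suppose that $\beta<\lambda$, and take $\gamma=\beta$. Then consecutive trigger times of any agent are at least $1/(\beta+2\Delta B)$ apart.
\end{corollary}
\begin{pf}
By \eqref{dwell}, $1-\beta\tau\le e^{-\beta\tau}\le2\Delta B\tau$.
\end{pf}

\begin{corollary}\label{cor2}
Suppose that $\mathcal G$ has a spanning tree.

(i) Replace $e^{-\beta t}$ in \eqref{rule} by a positive $C^1$ function $\varepsilon$ on $[0,\infty)$ satisfying $\dot\varepsilon\ge-\gamma\varepsilon$ for some $\gamma<\lambda$. Then there is no Zeno behaviour, and $x_i-x_j$ and $u_i$ are $O(\varepsilon(t))$ for all $i,j$.

(ii) Replace it instead by $c|q_i(t)|$, where $0<c<\lambda/(4\Delta)$. Then $V(t)\le V(0)e^{-(\lambda-4c\Delta)t}$ on every interval $[0,t]$ on which the trajectory is defined and has finitely many triggers.
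\end{corollary}
\begin{pf}
(i) By \eqref{dV}, $W=V/\varepsilon$ satisfies $\dot W\le-(\lambda-\gamma)W+2$, so $W$ is bounded. As in \eqref{u}, $\|u\|=O(\varepsilon)$. If $T<\infty$, then on $[0,T)$ the function $\dot q$ is bounded and $\varepsilon$ is bounded away from zero. The inter-event times are then bounded below, a contradiction.

(ii) Substitute $\|f\|\le c\|q\|\le2c\Delta V$ into \eqref{dV}.
\end{pf}

\begin{remark}
The agents need not know the tree, $h$ or $\lambda$ in order to run \eqref{rule}. Every weighted average of the states converges to $x^*$ at the rate in Theorem \ref{thm1}. This includes the average over the root component, which serves as the agreement value in \cite{YLC}.
\end{remark}

\begin{remark}
Theorems 1--3 of \cite{YLC} concern strongly connected graphs and have constants expressed through eigenvalues. The present proof bypasses them and does not reproduce those constants. Corollary \ref{cor2} gives the analogous statements for all graphs with a spanning tree, in terms of $\lambda$. As in \cite[Theorem 1]{YLC}, Zeno behaviour is not excluded for the relative threshold in part (ii). A uniform bound like that of Corollary \ref{cor1} is announced without proof, for strongly connected graphs, in \cite[Remark 2]{YLC}.
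\end{remark}

\section{Distributed self-triggered principles}\label{sec4}
The algorithm of \cite[Theorem 4]{YLC} avoids continuous observation of the neighbours. The initial states are exchanged at time $0$. Whenever $v_p$ triggers, at a time $t^p\ge0$, it sends $t^p$, $x_p(t^p)$ and $u_p(t^p)$ to its out-neighbours. Using the latest data for itself and for each in-neighbour, $v_i$ forms the predictions
\[
\hat x_p(t)=x_p(t^p)+(t-t^p)u_p(t^p),\qquad\hat q_i(t)=-(L\hat x(t))_i.
\]
Starting from $s=0$, with $u_i$ denoting its current control, it proceeds as follows.
\begin{enumerate}
\item Compute the largest $\tau\in[s,\infty]$ such that $|u_i-\hat q_i(t)|\le e^{-\beta t}$ for all $t\in[s,\tau)$.
\item If a new message arrives at a time $t_0\in[s,\tau)$, set $s=t_0$ and return to step 1.
\item Otherwise, if $\tau<\infty$, trigger at $\tau$ with the new control $\hat q_i(\tau)$, set $s=\tau$ and return to step 1.
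\end{enumerate}

\begin{theorem}\label{thm2}
Suppose that $\mathcal G$ has a spanning tree, that $\beta>0$, and that messages arrive without delay. Then all the conclusions of Theorem \ref{thm1} hold under this algorithm.
\end{theorem}
\begin{pf}
Each $x_p$ is continuous, and affine between the triggers of $v_p$. Hence $\hat q_i=q_i$ up to and including the next trigger time of $v_i$ or of an in-neighbour, so the trajectory satisfies \eqref{sys}. Step 1 ensures (A). If $\tau$ is finite, continuity and maximality give equality at $\tau$, which is (B). The proof of Theorem \ref{thm1} therefore applies.
\end{pf}

\section{Examples}\label{sec5}
Consider the reducible network of \cite[Section V]{YLC}. With our sign convention,
\[
L=\left[\begin{array}{rrrrrrr}
12&0&-5&-2&-5&0&0\\
-3&8&-3&0&0&0&-2\\
0&-4&12&-3&0&-5&0\\
0&0&-6&11&-1&-4&0\\
0&0&0&0&7&-2&-5\\
0&0&0&0&-5&6&-1\\
0&0&0&0&0&-8&8
\end{array}\right].
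\]
Take $v_6$ as the root, with children $v_3,v_4,v_7$. Let $v_3$ be the parent of $v_1$ and $v_2$, and let $v_7$ be the parent of $v_5$. Then $a=3$, $\Delta=12$ and $d=2$, and Lemma \ref{lem1} gives $\lambda=1/3456$.

Tuning $h$ improves this considerably. For $h=\frac1{24}(3,3,3,3,8,24,12)^\top$,
\[
Lh=\tfrac1{24}(-25,-18,-105,-89,-52,92,-96)^\top.
\]
The largest left side in \eqref{h} is $-129/576$, attained by the pair $\{1,2\}$, so we may take $\lambda=43/384>0.11$. For every $0<\beta\le0.11$, the states therefore converge at rate $\beta$, and the inter-event times have a positive lower bound.

The state $x=(0,0,0,0,0,1,1)^\top$ shows the role of the weights. Here $q_7=q_1=0$, so the diameter has right derivative zero along $\dot x=q$. With the tuned $h$, the maximum in \eqref{V} is attained only by the pair $(6,5)$, for which $q_6-q_5=-12$. The weights select a pair of agents that are approaching each other.

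\section{Conclusions}\label{sec6}
On a fixed digraph with a spanning tree, the weighted diameter \eqref{V} satisfies $\dot V\le-\lambda V+2\|f\|$, by two applications of the maximum principle. For the threshold $e^{-\beta t}$ with any $\beta>0$, this inequality yields exponential consensus and excludes Zeno behaviour, under both the event-triggered rule and its delay-free self-triggered implementation. When $\beta<\lambda$, it also gives a uniform lower bound on the inter-event times. If the best rate is wanted, the spectral method remains the appropriate tool.

\end{document}
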